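\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thy}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{Def}{Definition}[section]
\newtheorem{rema}{Remark}[section]
\newtheorem{exm}{Example}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{\bf Monotone counterexamples to the inertial Tseng's extragradient method for multi-valued variational inequalities without lower semicontinuity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract.}
In this paper, we show that lower semicontinuity cannot be removed from the convergence theorem of Fang, Zhang and Chen for the inertial Tseng's extragradient method, and that the obstacle goes beyond the line search. For each $\alpha\in[0,1)$ we construct, in a large finite dimension, a piecewise affine maximal monotone mapping with compact values and a unique zero. From an open set of starting points, the iterates stay away from this zero for \emph{all} step sizes in $(0,1]$ and \emph{all} inertial parameters in $[0,\alpha]$, provided that extreme points of the values are selected. If the parameters come from a fixed countable set, as in an Armijo search, this proviso holds automatically for almost every such start. For the method without inertia, again with extreme point selections, we give an example in $\R^5$ where, from almost every feasible start, no sequence of positive step sizes produces a solution as a cluster point.

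\section{Introduction}

Let $C\subseteq\R^N$ be nonempty, closed and convex, and let $A:\R^N\to2^{\R^N}$ have nonempty values. The multi-valued variational inequality $MVI(A,C)$ asks for $x^*\in C$ and $w^*\in A(x^*)$ with
\begin{equation}\label{mvi}
\ip{w^*}{y-x^*}\ge0\qquad\forall\,y\in C.
\end{equation}

For a single-valued, monotone and Lipschitz mapping, problem \eqref{mvi} is solved by the extragradient method of Korpelevich \cite{Kor} and by its variants due to Popov \cite{Pop} and Tseng \cite{Tse}. Projection methods with a line search have also been developed for multi-valued mappings that are continuous; see for example \cite{FC,BD}. Fang, Zhang and Chen \cite{FZC} combined Tseng's step with the inertial term of Alvarez and Attouch \cite{AA}. They proved convergence for continuous pseudomonotone mappings with nonempty compact convex values, using Armijo step sizes in $(0,1]$ and nondecreasing inertial parameters below a bound smaller than $1/3$.

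Continuity includes lower semicontinuity, which is a severe requirement: it forces a monotone mapping to be single-valued in the interior of $C$ (Remark \ref{single}). Methods for general monotone mappings use further devices, such as regularization \cite{Br74}, averaging \cite{Br77} or enlargements of the mapping \cite{IL}. It is natural to ask whether the method of \cite{FZC} would cover these mappings if its step sizes and inertial parameters were chosen better.

Two kinds of negative results are close to this question. First, a line search may stall at a discontinuity, as in Wolfe's example for steepest descent \cite{Wol}. Such an example defeats a particular rule, and diminishing steps solve it. Second, Hsieh et al.\ \cite{HIMM} showed that additive random noise prevents the mean square convergence of the extragradient method on a planar rotation, for every prescribed sequence of step sizes. There the errors come from outside the problem, and the steps cannot anticipate them. We know of no earlier monotone example with exact evaluations that defeats arbitrary step sizes.

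In this paper, we construct two such examples. The parameters may be chosen with full knowledge of the mapping and of its solutions.
\begin{itemize}
\item For each $\alpha\in[0,1)$, Theorem \ref{main} gives a problem of large dimension that has a unique solution and satisfies every assumption of \cite{FZC} on $A$ and $C$ except lower semicontinuity. From an open set of starts, the iterates keep a fixed distance from the solution for all steps in $(0,1]$, all inertial parameters in $[0,\alpha]$ and all selections of extreme points of the values. The methods of Korpelevich and Popov are covered as well.
\item For the inertial Tseng's method, Theorem \ref{generic} removes the condition on the selections for almost every start in this open set, when the parameters belong to a fixed countable set. This includes the algorithm of \cite{FZC}, and every rule with rational parameters in the above ranges.
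\item Theorem \ref{five} treats arbitrary positive steps in dimension five, without inertia and with extreme point selections. From almost every feasible start, no cluster point is a solution.
\end{itemize}
The mechanism is as follows. A step of size $\lambda$ damps a rotation by an amount of order $\lambda^2$. Oscillation across a discontinuity can feed in energy of the same order without violating monotonicity. The main work is to show that no choice of parameters suppresses this oscillation.

Section \ref{pre} collects notation and elementary facts. Section \ref{res} contains the main construction and its analysis. The example in $\R^5$ is given in Section \ref{ex}.

\section{Preliminaries}\label{pre}

A mapping $A$ is \emph{monotone} on $C$ if $\ip{u-u'}{x-x'}\ge0$ whenever $x,x'\in C$, $u\in A(x)$ and $u'\in A(x')$. A locally bounded mapping with compact values is \emph{upper semicontinuous} exactly when its graph is closed. It is \emph{lower semicontinuous} at $x$ if, whenever $x_n\to x$, each element of $A(x)$ is a limit of elements of $A(x_n)$. A monotone upper semicontinuous mapping with nonempty compact convex values on all of $\R^N$ is maximal monotone. We write $t_+=\max\{t,0\}$.

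\begin{rema}\label{single}
The following observation is standard. Let $A$ be monotone on $C$ and lower semicontinuous at an interior point $x$, and let $u,u'\in A(x)$. For small $t>0$, every $\nu\in A(x+t(u-u'))$ satisfies $\ip{\nu-u}{u-u'}\ge0$. Letting $t\to0$ and $\nu\to u'$ gives $u=u'$.
\end{rema}

We denote the coordinates of $z\in\R^d$ by $z(i)$, the unit vectors by $e_i$, and their sum by $\mathbf1$. Put
\[
Z=\{z\in\R^d:\ip{\mathbf1}{z}=0\},\qquad f(z)=\max_i z(i),\qquad g_i=e_i-\tfrac1d\mathbf1\in Z .
\]
Maxima of coordinates are the classical hard functions of nonsmooth optimization \cite{NY}. On $Z$, the function $f$ is convex and $1$-Lipschitz, and $\partial f(z)=\operatorname{conv}\{g_i:z(i)=f(z)\}$. For $z\in Z$,
\begin{equation}\label{facts}
\ip{g_i}{z}=z(i),\qquad \ip{g_i}{g_l}=\delta_{il}-\tfrac1d,\qquad f(z)\le\|z\|\le d\,f(z).
\end{equation}
The last inequality holds because $-z$ is the projection onto $Z$ of the nonnegative vector $f(z)\mathbf1-z$, whose coordinates sum to $d\,f(z)$.

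Fix $\alpha\in[0,1)$ and put $T=1/(1-\alpha)$. The next lemma is a familiar change of variables for inertial methods; the weights $t_n$ are those of Attouch and Cabot \cite{AC}.

\begin{lem}\label{virtual}
Let $\alpha_n\in[0,\alpha]$, $w_n=x_n+\alpha_n(x_n-x_{n-1})$ and $x_{n+1}=w_n-\lambda_n\nu_n$ for $n\ge1$. Put
\[
t_n=1+\alpha_{n+1}+\alpha_{n+1}\alpha_{n+2}+\cdots,\qquad h_n=t_n\lambda_n,\qquad v_n=x_n+t_n\alpha_n(x_n-x_{n-1}).
\]
Then $1\le t_n\le T$ and $v_{n+1}=v_n-h_n\nu_n$.
\end{lem}
\begin{proof}
Since $t_n=1+\alpha_{n+1}t_{n+1}$, we have $v_{n+1}=x_n+t_n(x_{n+1}-x_n)$. Substitute $x_{n+1}-x_n=\alpha_n(x_n-x_{n-1})-\lambda_n\nu_n$.
\end{proof}

\begin{lem}\label{squares}
If nonnegative numbers satisfy $S_{n+1}\le\alpha S_n+c_n$ for $n_0\le n<n_1$, then
\[
\sum_{n=n_0}^{n_1}S_n^2\le TS_{n_0}^2+T^2\sum_{n=n_0}^{n_1-1}c_n^2 .
\]
\end{lem}
\begin{proof}
By convexity, $S_{n+1}^2\le\alpha S_n^2+Tc_n^2$. Sum over $n$ and rearrange.
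\end{proof}

\section{Main results}\label{res}

We first recall the method of \cite{FZC}. From $x_0,x_1\in C$ it computes
\begin{equation}\label{fzc}
\begin{gathered}
w_n=x_n+\alpha_n(x_n-x_{n-1}),\qquad y_n=P_C(w_n-\lambda_nu_n),\\
x_{n+1}=R\big(y_n-\lambda_n(\nu_n-u_n)\big).
\end{gathered}
\end{equation}
Here $u_n\in A(w_n)$ is arbitrary, $P_C$ is the projection onto $C$, and $R$ is a feasibility procedure that fixes every point of $C$. Given $\mu,\gamma\in(0,1)$, the step $\lambda_n$ is the largest of $1,\gamma,\gamma^2,\dots$ for which some $\nu_n\in A(y_n)$ satisfies
\begin{equation}\label{armijo}
\lambda_n\|u_n-\nu_n\|\le\mu\|w_n-y_n\|.
\end{equation}
The method stops if $y_n=w_n$. As long as $P_C$ and $R$ are inactive, \eqref{fzc} gives $x_{n+1}=w_n-\lambda_n\nu_n$. We study the following scheme, in which \eqref{armijo} is not required. Fix $M\ge1$.

\begin{Def}\label{adm}
Consider sequences satisfying, for $n\ge1$,
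\begin{gather}
w_n=x_n+\alpha_n(x_n-x_{n-1}),\qquad y_n=w_n-\theta_nu_n,\qquad x_{n+1}=w_n-\lambda_n\nu_n,\label{scheme}\\
0\le\alpha_n\le\alpha,\qquad0<\lambda_n\le1,\qquad0\le\theta_n\le M\lambda_n.\label{range}
\end{gather}
They form an \emph{admissible run} for $A$ if $\nu_n$ is an extreme point of $A(y_n)$, and $u_n$ is an extreme point of $A(w_n)$ or of $A(y_{n-1})$, where $y_0=x_0$.
\end{Def}

The choice $\theta_n=\lambda_n$, $u_n\in A(w_n)$ gives the inertial methods of Tseng and Korpelevich. The choice $u_n=\nu_{n-1}$ gives Popov's method. Every finite admissible run extends to an infinite one, so bounds for infinite runs also hold for finite runs.

We now define the mapping. Let $d\ge4$ and $X=\R^2\times Z^3\cong\R^{3d-1}$, and write $x=(x^0,x^1,x^2,x^3)$. Let $J$ be the rotation of $\R^2$ by a right angle, and let $a_1,a_2,a_3\in\R^2$ be unit vectors with sum zero. The functions $s_j(x)=\ip{a_j}{x^0}$ satisfy
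\begin{equation}\label{frame}
\sum_js_j(x)=0,\qquad\sum_js_j(x)^2=\tfrac32\|x^0\|^2,\qquad\min_js_j(x)\le-\tfrac12\|x^0\|.
\end{equation}
The index $j$ always ranges over $\{1,2,3\}$. Define
\begin{align*}
k_j(x)&=\big(1+s_j(x)+f(x^j)\big)_+,\\
F(x)&=\tfrac1dJx^0-\sum_j\big(k_j(x)-1-s_j(x)\big)a_j,\\
B(x)&=\{F(x)\}\times\prod_jk_j(x)\,\partial f(x^j).
\end{align*}
Thus $B$ is a slow rotation plus the saddle operator of an augmented Lagrangian in the sense of Rockafellar \cite{Roc}. Since $k_j-1-s_j=\max\{f(x^j),-1-s_j\}$, the map $F$ is $4$-Lipschitz. Finally, put
\begin{equation}\label{data}
\eta=d^{-3},\qquad A=\eta B,\qquad\bar x=(a_1,0,0,0),\qquad U=\{x:\|x-\bar x\|<\eta\}.
\end{equation}
In this section $C\subseteq X$ is any closed convex set containing $\{x:\|x\|\le6\}$, and $H$ is the union of the hyperplanes $\{x:x^j(i)=x^j(l)\}$, $i\ne l$.

We first check that the problem has the announced properties.

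\begin{lem}\label{props}
The mapping $A$ is maximal monotone and upper semicontinuous, with nonempty compact convex values. The only solution of $MVI(A,C)$ is $0$. Outside $H$, the mapping $A$ is single-valued and continuous, and at each point it agrees with one of finitely many affine maps whose linear parts have norm at most $10\eta$.
\end{lem}
\begin{proof}
The mapping $B$ is locally bounded and has a closed graph and nonempty compact convex values. Outside $H$ the maximizing coordinate of each $x^j$ is unique and locally constant. Fixing these coordinates and the signs of $1+s_j+f(x^j)$ makes $B$ affine, with linear part of norm at most $4+3\cdot2$.

To prove monotonicity, let $u\in B(x)$ and $u'\in B(x')$, and fix $j$. Let $\Delta s,\Delta f,\Delta k$ be the differences of $s_j$, $f(x^j)$, $k_j$ between $x$ and $x'$. The subgradient inequality and $k_j\ge0$ give $\ip{u^j-u'^j}{x^j-x'^j}\ge\Delta k\,\Delta f$. The definition of $k_j$ gives $\Delta k(\Delta s+\Delta f)\ge(\Delta k)^2$. Hence the terms with index $j$ contribute at least
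\[
(\Delta s)^2-\Delta k\,\Delta s+\Delta k\,\Delta f\ge(\Delta s-\Delta k)^2\ge0
\]
to $\ip{u-u'}{x-x'}$. The rotation contributes zero.

Since $0\in\partial f(0)$, we have $0\in B(0)$. For $u\in B(x)$,
\[
\ip ux=\sum_j\big[k_jf(x^j)-s_j(k_j-1-s_j)\big].
\]
The $j$th term equals $f(x^j)(1+f(x^j))$ if $1+s_j+f(x^j)\ge0$, and $s_j(1+s_j)>0$ otherwise. If $(x,u)$ solves $MVI(B,C)$, then $\ip ux\le0$. Thus $x^j=0$ and $s_j\ge-1$ for all $j$, and $\|x\|\le2$ by \eqref{frame}. So $x$ is interior to $C$ and $u=0$. This gives $Jx^0=0$, that is, $x=0$.
\end{proof}

In the next two lemmas and in the proof of Theorem \ref{main}, we fix an admissible run for $A$ with $x_0,x_1\in U$, and we absorb the factor $\eta$ into the steps. Thus $u_n,\nu_n$ are extreme points of values of $B$, and $\lambda_n\le\eta$. With the notation of Lemma \ref{virtual},
\begin{equation}\label{lag}
v_n-y_n=(t_n-1)\alpha_n(x_n-x_{n-1})+\theta_nu_n .
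\end{equation}
Constants in $O(\cdot)$ depend only on $\alpha$ and $M$, and $d$ is taken sufficiently large in terms of $\alpha$ and $M$ only. If $\|x\|\le6$, then $k_j(x)\le13$ and $\|F(x)\|\le24$, so all elements of $B(x)$ have norm at most $G=33$. Put $E=(T^2+M)G$.

\begin{lem}\label{bounds}
For all $n\ge1$ and all $j$,
\begin{equation}\label{ind}
\|v_n^0\|\le4,\qquad\|v_n^j\|\le5dE\eta,\qquad\|x_n-x_{n-1}\|\le TG\eta .
\end{equation}
The points $x_n,w_n,y_n,v_{n+1}$ lie within $E\eta$ of $v_n$ and have norm at most $6$.
\end{lem}
\begin{proof}
We have $\|x_1-x_0\|\le2\eta$, $\|v_1-\bar x\|\le E\eta$ and $\|y_0\|\le6$, so \eqref{ind} holds for $n=1$. Assume \eqref{ind} for some $n$, together with $\|y_{n-1}\|\le6$. Then $\|v_n\|\le5$, and $x_n,w_n$ lie within $T^2G\eta$ of $v_n$. Hence $\|u_n\|\le G$, and \eqref{lag} gives $\|v_n-y_n\|\le E\eta$. Consequently $\|y_n\|\le6$, $\|\nu_n\|\le G$ and $\|v_{n+1}-v_n\|\le E\eta$. Also,
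\[
\|x_{n+1}-x_n\|\le\alpha TG\eta+G\eta=TG\eta.
\]

If $\|v_n^j\|\le4dE\eta$, then $\|v_{n+1}^j\|\le5dE\eta$. Otherwise, write $\nu_n^j=kg_l$ with $0\le k\le13$ and $y_n^j(l)=f(y_n^j)$. By \eqref{facts},
\[
\ip{g_l}{v_n^j}\ge f(y_n^j)-E\eta\ge f(v_n^j)-2E\eta\ge2E\eta .
\]
Therefore $\|v_{n+1}^j\|^2-\|v_n^j\|^2\le h_nk(h_nk-4E\eta)\le0$.

If $\|v_n^0\|\le3$, then $\|v_{n+1}^0\|\le4$. Otherwise, put $\hat v=(v_n^0,0,0,0)$. By \eqref{frame},
\[
\ip{F(\hat v)}{v_n^0}=\sum_j(-s_j(\hat v))\big(-1-s_j(\hat v)\big)_+\ge\tfrac34 .
\]
Since $\|y_n-\hat v\|=O(d^{-2})$, we get $\ip{F(y_n)}{v_n^0}\ge\frac12$. Thus $\|v_{n+1}^0\|^2\le\|v_n^0\|^2-h_n+G^2h_n^2\le\|v_n^0\|^2$. This completes the induction.
\end{proof}

For $1\le n_0<n_1$, let $\sum_n$ denote summation over $n_0\le n<n_1$, and put
\[
\Lambda=d^{-2}+\sum_n\lambda_n^2 .
\]
The next lemma is the key step. In each nonsmooth block, the shift caused by extrapolation and inertia is, on average, almost orthogonal to the subgradient that is found.

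\begin{lem}\label{key}
For every $j$ and all $1\le n_0<n_1$,
\[
\sum_n\lambda_n\big|\ip{\nu_n^j}{v_n^j-y_n^j}\big|=O(d^{-1/2}\Lambda).
\]
\end{lem}
\begin{proof}
Because extreme points are selected, we can write
\[
\theta_nu_n^j=b_ng_{i_n},\qquad\lambda_n\nu_n^j=c_ng_{l_n},\qquad y_n^j(l_n)=f(y_n^j),
\]
with $b_n,c_n\ge0$ and $b_n+c_n=O(\lambda_n)$. By Lemma \ref{bounds}, $\|x_n^j\|\le\delta:=6Ed^{-2}$ for all $n\ge0$.

\emph{Step 1. We lift the block to $\R^d$ so that no coordinate increases.}
Set $\tilde x_{n_0-1}=x_{n_0-1}^j+2\delta\mathbf1$ and $\tilde x_{n_0}=x_{n_0}^j$. For $n\ge n_0$ define
\begin{gather*}
D_n=\tilde x_{n-1}-\tilde x_n,\qquad\tilde w_n=\tilde x_n-\alpha_nD_n,\\
\tilde y_n=\tilde w_n-b_ne_{i_n},\qquad\tilde x_{n+1}=\tilde w_n-c_ne_{l_n}.
\end{gather*}
The vectors $\tilde x_n,\tilde w_n,\tilde y_n$ differ from $x_n^j,w_n^j,y_n^j$ by multiples of $\mathbf1$. In particular, $l_n$ is a maximizing coordinate of $\tilde y_n$. We have $D_{n_0}\in[0,4\delta]^d$ and $D_{n+1}=\alpha_nD_n+c_ne_{l_n}$. Hence $D_n\ge0$ and $\tilde x_n\ge\tilde w_n\ge\tilde x_{n+1}$ coordinatewise. The sums $S_n=\ip{\mathbf1}{D_n}$ satisfy $S_{n_0}=2d\delta=O(1/d)$ and $S_{n+1}\le\alpha S_n+c_n$. By Lemma \ref{squares},
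\begin{equation}\label{S}
\sum_{n=n_0}^{n_1}S_n^2=O(\Lambda).
\end{equation}

\emph{Step 2. The two largest coordinates fall in small increments.}
For $r\in\{1,2\}$, let $\sigma_r(z)$ be the $r$th largest coordinate of $z$, counted with multiplicity. Fix $r$. The intervals
\[
I_n=[\sigma_r(\tilde x_{n+1}),\sigma_r(\tilde x_n)],\qquad n_0\le n<n_1,
\]
have disjoint interiors. Let $\mathcal K$ be the indexed family consisting of the intervals
\[
K_m=[\sigma_1(\tilde w_m)-b_m-TS_{m+1},\ \sigma_1(\tilde w_m)],\qquad n_0\le m<n_1,
\]
and of $d$ copies of $[\delta-4T\delta,\delta]$, one for each coordinate. By \eqref{S}, their lengths satisfy $\sum_{K\in\mathcal K}|K|^2=O(\Lambda)$.

We claim that each $I_n$ is contained in at least $d-2$ members of $\mathcal K$. There are at least $d-2$ indices $i\ne l_n$ with $\tilde x_{n+1}(i)\le\sigma_r(\tilde x_{n+1})$. For such an $i$, let $m\in[n_0,n)$ be the last index with $l_m=i$, and let $m=n_0-1$ if there is none. For $m<m'\le n$ we have $D_{m'+1}(i)\le\alpha D_{m'}(i)$, and so
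\[
\sigma_r(\tilde x_{n+1})\ge\tilde x_{n+1}(i)\ge\tilde x_m(i)-TD_{m+1}(i).
\]
Suppose that $m\ge n_0$. Then
\[
\tilde x_m(i)\ge\tilde y_m(i)=\sigma_1(\tilde y_m)\ge\sigma_1(\tilde w_m)-b_m,\qquad\sigma_r(\tilde x_n)\le\sigma_1(\tilde w_m),
\]
and hence $I_n\subseteq K_m$. Suppose that $m=n_0-1$. Then $\tilde x_m(i)\ge\delta$, $D_{m+1}(i)\le4\delta$ and $\sigma_r(\tilde x_n)\le\delta$, so $I_n$ lies in the $i$th copy of $[\delta-4T\delta,\delta]$. Different indices $i$ give different members of $\mathcal K$, which proves the claim.

Since the $I_n$ do not overlap,
\[
(d-2)\sum_n|I_n|^2\le\sum_{K\in\mathcal K}\ \sum_{n:\,I_n\subseteq K}|I_n|^2\le\sum_{K\in\mathcal K}|K|^2=O(\Lambda).
\]
Put $\sigma=\sigma_1+\sigma_2$ and $\Gamma_n=\sigma(\tilde x_n)-\sigma(\tilde x_{n+1})\ge0$. Using both values of $r$ and $\Gamma_{n_0-1}\le8\delta$, we obtain
\begin{equation}\label{Gamma}
\sum_{n=n_0-1}^{n_1-1}\Gamma_n^2=O(\Lambda/d).
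\end{equation}

\emph{Step 3. These increments control the inner products.}
Write $l=l_n$. For $i\ne i_n$ we have $\tilde w_n(i)=\tilde y_n(i)\le\tilde y_n(l)\le\tilde w_n(l)$. Hence $\sigma(\tilde w_n)=\tilde w_n(l)+\tilde w_n(i')$ for some $i'\ne l$, and
\[
\sigma(\tilde x_{n-1})\ge\tilde x_{n-1}(l)+\tilde x_{n-1}(i')\ge D_n(l)+\sigma(\tilde w_n)\ge D_n(l)+\sigma(\tilde x_{n+1}).
\]
Thus $D_n(l)\le\Gamma_{n-1}+\Gamma_n$. If moreover $i_n=l$, then all other coordinates of $\tilde w_n$ are at most $\tilde w_n(l)-b_n$. In this case $\sigma_1(\tilde x_{n+1})\le\sigma_1(\tilde x_n)-\min\{b_n,c_n\}$, and therefore $b_nc_n\le(b_n+c_n)\Gamma_n$.

By \eqref{facts} and \eqref{lag},
\[
\lambda_n\ip{\nu_n^j}{v_n^j-y_n^j}=-c_n(t_n-1)\alpha_n\Big(D_n(l)-\frac{S_n}d\Big)+b_nc_n\Big(\delta_{i_nl}-\frac1d\Big).
\]
Its absolute value is at most
\[
(b_n+c_n)\Big[T(\Gamma_{n-1}+\Gamma_n)+\frac{TS_n+b_n}{d}\Big].
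\]
The lemma now follows from the Cauchy--Schwarz inequality, \eqref{S} and \eqref{Gamma}.
\end{proof}

\begin{thy}\label{main}
Let $\alpha\in[0,1)$ and $M\ge1$, let $d$ be sufficiently large, and let $A$ and $U$ be given by \eqref{data}. Every admissible run for $A$ with $x_0,x_1\in U$ satisfies
\[
\tfrac15\le\|x_n\|,\ \|w_n\|,\ \|y_n\|\le6\qquad\forall\,n\ge1 .
\]
In particular, if the closed convex set $C$ contains $\{x:\|x\|\le6\}$, then the iteration \eqref{fzc} started in $U$ stays at distance at least $1/5$ from the unique solution of $MVI(A,C)$, for all $\lambda_n\in(0,1]$, all $\alpha_n\in[0,\alpha]$ and all extreme points $u_n$ of $A(w_n)$ and $\nu_n$ of $A(y_n)$.
\end{thy}
\begin{proof}
The upper bound is in Lemma \ref{bounds}. By induction, it shows that $P_C$ and $R$ are never active in \eqref{fzc}, so the second assertion follows from the first. For the lower bound it suffices, by Lemma \ref{bounds}, to prove that $\|v_n^0\|\ge1/4$ for all $n$.

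Suppose that $n_1$ is the first index with $\|v_{n_1}^0\|<1/4$. Since $\|v_1^0\|>1/2$, there is a last index $n_0-1<n_1$ with $\|v_{n_0-1}^0\|>1/2$. As $\|v_{n+1}-v_n\|\le E\eta$, we have $n_0<n_1$ and
\begin{equation}\label{cross}
\tfrac14\le\|v_n^0\|\le\tfrac12\quad(n_0\le n<n_1),\qquad\|v_{n_1}^0\|^2-\|v_{n_0}^0\|^2\le-\tfrac18 .
\end{equation}
Lemma \ref{squares}, applied to $\|x_{n+1}-x_n\|\le\alpha\|x_n-x_{n-1}\|+G\lambda_n$, gives $\sum_n\|x_n-x_{n-1}\|^2=O(\Lambda)$. Hence, by \eqref{lag},
\begin{equation}\label{lagsum}
\sum_nh_n\|v_n-y_n\|=O(\Lambda).
\end{equation}

Fix $j$ and abbreviate
\[
s_n=s_j(v_n),\qquad k_n=k_j(y_n),\qquad f_n=f(y_n^j),\qquad V_n=\|v_n^j\|^2 .
\]
By Lemma \ref{bounds}, $V_n=O(d^{-4})$ for all $n$. For $n_0\le n<n_1$ we also have $|s_n|\le1/2$ and $k_n=1+s_n+O(d^{-2})\ge1/4$. Expanding $\|v_n^j-h_n\nu_n^j\|^2$ yields
\begin{equation}\label{identity}
2h_nk_nf_n=\big(1-\tfrac1d\big)h_n^2k_n^2+V_n-V_{n+1}-2h_n\ip{\nu_n^j}{v_n^j-y_n^j}.
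\end{equation}
Summing \eqref{identity} and using Lemma \ref{key}, we get
\begin{equation}\label{fsum}
\sum_nh_nf_n=O(\Lambda).
\end{equation}
By \eqref{facts}, $\|v_{n+1}^j\|\le d\,f_n+\|v_n-y_n\|+Gh_n$. Since also $\|v_{n+1}^j\|=O(d^{-2})$, estimates \eqref{lagsum} and \eqref{fsum} give $\sum_nh_nV_{n+1}=O(\Lambda/d)$.

We now sum \eqref{identity} with the weights $\rho_n=s_n/(1+s_n)$, $n_0\le n<n_1$. They satisfy
\begin{gather*}
|\rho_n|\le1,\qquad|\rho_{n+1}-\rho_n|\le4Gh_n,\\
\rho_nk_n=s_n+O(d^{-2}),\qquad\rho_nk_n^2=s_n(1+s_n)+O(d^{-2}).
\end{gather*}
Summation by parts gives
\[
\Big|\sum_n\rho_n(V_n-V_{n+1})\Big|\le V_{n_0}+V_{n_1}+4G\sum_nh_nV_{n+1}=O(\Lambda/d).
\]
Together with \eqref{fsum} and Lemma \ref{key}, this shows that
\[
\sum_n2h_ns_nf_n=\sum_nh_n^2s_n(1+s_n)+O(d^{-1/2}\Lambda).
\]
Add these relations over $j$. By \eqref{frame}, \eqref{cross} and $h_n\ge\lambda_n$,
\begin{equation}\label{gain}
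\begin{split}
\sum_n\sum_j2h_ns_j(v_n)f(y_n^j)&=\tfrac32\sum_nh_n^2\|v_n^0\|^2+O(d^{-1/2}\Lambda)\\
&\ge\tfrac3{32}(\Lambda-d^{-2})-O(d^{-1/2}\Lambda).
\end{split}
\end{equation}

Finally, $k_j(y_n)>0$ implies that $\nu_n^0=\frac1dJy_n^0-\sum_jf(y_n^j)a_j$. Since $\ip{Jv_n^0}{v_n^0}=0$ and $\|v_n^0\|\le1/2$,
\[
\|v_{n+1}^0\|^2-\|v_n^0\|^2\ge\sum_j2h_ns_j(v_n)f(y_n^j)-\frac{h_n}d\|v_n-y_n\| .
\]
Summing and using \eqref{lagsum} and \eqref{gain}, we obtain, for large $d$,
\[
\|v_{n_1}^0\|^2-\|v_{n_0}^0\|^2\ge\big(\tfrac3{32}-O(d^{-1/2})\big)\Lambda-d^{-2}\ge-d^{-2}.
\]
This contradicts \eqref{cross}.
\end{proof}

\begin{rema}
Some condition on the selections is necessary in Theorem \ref{main}. Start at $x_0=x_1=\bar x$, take $\alpha_n=0$ and $\theta_n=\lambda_n=1$, and always select the non-extreme element $0\in\partial f(0)$. This is Korpelevich's method for a planar monotone map with Lipschitz constant less than $1$, so it converges to $0$. Such selections are available only on $H$, which leads to the next result.
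\end{rema}

\begin{thy}\label{generic}
Let $A,U,C$ be as in Theorem \ref{main}, with $d$ sufficiently large.
\begin{itemize}
\item[(i)] Let $\mathcal P\subset\R$ be countable. For almost every $(x_0,x_1)\in U\times U$, every run of \eqref{scheme}--\eqref{range} with parameters in $\mathcal P$ and arbitrary $u_n\in A(w_n)$, $\nu_n\in A(y_n)$ satisfies $w_n,y_n\notin H$ for all $n\ge1$. Hence it is admissible, and $\|x_n\|\ge1/5$ for all $n$.
\item[(ii)] Let $\mu,\gamma\in(0,1)$ and $\{\alpha_n\}\subset[0,\alpha]$. For almost every $(x_0,x_1)\in U\times U$, the algorithm \eqref{fzc}--\eqref{armijo} of \cite{FZC} is well defined, never stops, and satisfies $\|x_n\|\ge1/5$ for all $n$.
\end{itemize}
\end{thy}
\begin{proof}
(i) Suppose that one of $w_1,y_1,w_2,y_2,\dots$ lies in $H$, and consider the first such point. It is obtained from $(x_0,x_1)$ by using finitely many parameters from $\mathcal P$ and finitely many of the affine maps of Lemma \ref{props}. There are countably many such lists. Each list, inserted formally into \eqref{scheme}, expresses the point as an affine function of $(x_0,x_1)\in X\times X$. It suffices to show that this function is onto, since the preimage of $H$ is then a null set.

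Let $x_n',w_n',y_n'$ be the values of the linear parts at $(h,h)$, where $h\ne0$. With $\epsilon=20M\eta<1$, Lemma \ref{props} gives
\[
\|y_n'-w_n'\|\le\epsilon\|w_n'\|,\qquad\|x_{n+1}'-w_n'\|\le\epsilon\|w_n'\|.
\]
Put $\beta=(1-\alpha)/2$. Since $\alpha(1+\beta)<1$, we have $\alpha\beta+2\epsilon\le\beta/(1+\beta)$ for large $d$. We show by induction that $x_n'\ne0$ and $\|x_n'-x_{n-1}'\|\le\beta\|x_n'\|$. This is clear for $n=1$. If it holds for $n$, then $\frac12\|x_n'\|\le\|w_n'\|\le2\|x_n'\|$, so $w_n'$ and $y_n'$ are nonzero. Moreover,
\[
\|x_{n+1}'-x_n'\|\le(\alpha\beta+2\epsilon)\|x_n'\|\le\frac{\beta}{1+\beta}\|x_n'\|.
\]
Thus $\|x_{n+1}'\|\ge\|x_n'\|/(1+\beta)$, and the assertion holds for $n+1$. The linear maps $h\mapsto w_n'$ and $h\mapsto y_n'$ on $X$ are therefore injective, and hence onto.

(ii) Apply (i) with $\mathcal P=\{\alpha_n:n\ge1\}\cup\{\gamma^m:m\ge0\}$. Suppose that the first $n-1$ iterations follow \eqref{scheme}. Then $w_n\notin H$ and $w_n\ne0$, so $A$ is continuous at $w_n$ and $u_n\ne0$. Every trial point $w_n-\gamma^mu_n$ belongs to an admissible run, and so lies in $C$. The test \eqref{armijo} therefore reads $\|u_n-\nu_n\|\le\mu\|u_n\|$, and it holds for large $m$. We have $y_n\ne w_n$, and $w_n-\lambda_n\nu_n\in C$ by (i) and Theorem \ref{main}. Thus the $n$th iteration also follows \eqref{scheme}.
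\end{proof}

\section{An example in dimension five}\label{ex}

The dimension in Theorem \ref{main} is large, and the steps are bounded. In this section we give a small example for the method without inertia, in which all positive steps are allowed. Its solution set is a ray.

\begin{exm}\label{small}
Take $d=3$, so that $Z$ is a plane. For $x=(p,s,z)\in\R^2\times\R\times Z\cong\R^5$, let
\[
A(x)=\{Jp\}\times\{-f(z)\}\times s\,\partial f(z),\qquad C=\{x:s\ge1\}.
\]
\end{exm}

The mapping $A$ is upper semicontinuous with nonempty compact convex values. It is monotone on $C$, because
\[
\ip{sg-s'g'}{z-z'}\ge(s-s')(f(z)-f(z'))
\]
for $s,s'\ge0$, $g\in\partial f(z)$ and $g'\in\partial f(z')$. The variables $p$ and $z$ are unconstrained, so the solution set is $\{(0,s,0):s\ge1\}$.

\begin{thy}\label{five}
In Example \ref{small}, let $x_1\in C$ and $p_1\ne0$. Let $x_n=(p_n,s_n,z_n)$ be generated by \eqref{fzc} with $\alpha_n=0$, arbitrary $\lambda_n>0$, and extreme points $u_n$ of $A(x_n)$ and $\nu_n$ of $A(y_n)$. Then $s_n\to\infty$ or $\inf_n\|p_n\|>0$. In particular, no cluster point of $\{x_n\}$ solves $MVI(A,C)$.
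\end{thy}
\begin{proof}
Since $f\ge0$ on $Z$, the maps $P_C$ and $R$ are inactive. Let $\zeta_n$ be the last block of $y_n$. For suitable indices $i,l$ depending on $n$,
\[
z_n=\zeta_n+b_ng_i,\qquad z_{n+1}=\zeta_n+b_ng_i-c_ng_l,\qquad s_{n+1}=s_n+\lambda_nf(\zeta_n),
\]
where $b_n=\lambda_ns_n$ and $c_n=\lambda_n(s_n+\lambda_nf(z_n))\ge b_n$. The sequence $\{s_n\}$ is nondecreasing. Assume that it is bounded by $\bar s$.

Let $\varphi(z)=(-\sigma_2(z))_+$, where $\sigma_2(z)$ is the median of the three coordinates of $z$. This function is $1$-Lipschitz. The median of $b_ng_i$ is $-b_n/3$. The median of $b_ng_i-c_ng_l$ is $(c_n-b_n)/3\ge0$, whether or not $i=l$. Therefore
\begin{equation}\label{median}
\varphi(z_n)\ge b_n/3-\|\zeta_n\|,\qquad\varphi(z_{n+1})\le\|\zeta_n\|.
\end{equation}
We claim that
\begin{equation}\label{pot}
\varphi(z_{n+1})^2-\varphi(z_n)^2+b_n^2/27\le63\,\bar s\,\lambda_n\|\zeta_n\| .
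\end{equation}
If $\|\zeta_n\|\le b_n/9$, the left side is nonpositive by \eqref{median}. Otherwise, \eqref{facts} gives $f(z_n)\le\|z_n\|\le10\|\zeta_n\|\le30f(\zeta_n)$. Since $\lambda_nf(\zeta_n)\le\bar s$, it follows that $c_n\le31\bar s\lambda_n$. Hence
\[
\varphi(z_{n+1})^2-\varphi(z_n)^2\le2\varphi(z_{n+1})\|z_{n+1}-z_n\|\le62\,\bar s\,\lambda_n\|\zeta_n\|.
\]
In this case we also have $b_n^2/27\le\bar s\lambda_n\|\zeta_n\|$, which proves \eqref{pot}.

Now $\lambda_n\|\zeta_n\|\le3(s_{n+1}-s_n)$ and $b_n\ge\lambda_n$. Summing \eqref{pot} gives $\sum_{n\ge1}\lambda_n^2<\infty$. On the other hand, $p_{n+1}=(1-\lambda_n^2)p_n-\lambda_nJp_n$, so
\[
\|p_{n+1}\|^2=(1-\lambda_n^2+\lambda_n^4)\|p_n\|^2 .
\]
Each factor is at least $3/4$, and $\sum_{n\ge1}\lambda_n^2<\infty$. Their infinite product is therefore positive, and $\inf_n\|p_n\|>0$.
\end{proof}

\section{Conclusions}

We have shown that the convergence theorem of \cite{FZC} does not extend to upper semicontinuous mappings, even piecewise affine monotone ones with a unique zero. With extreme point selections, no choice of steps in $(0,1]$ and inertial parameters in $[0,\alpha]$, for a fixed $\alpha<1$, repairs this. With countably many possible parameter values, the inertial Tseng's method fails for all selections from almost every start in an open set. Our results do not cover negative inertia or unbounded ratios $\theta_n/\lambda_n$, which are the remedy for random noise in \cite{HIMM}. They also leave open the smallest dimension in which an example as in Theorem \ref{main} exists.

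\begin{thebibliography}{99}
\bibitem{AA} F. Alvarez, H. Attouch, An inertial proximal method for maximal monotone operators via discretization of a nonlinear oscillator with damping, Set-Valued Anal. 9 (2001), 3--11.
\bibitem{AC} H. Attouch, A. Cabot, Convergence rates of inertial forward-backward algorithms, SIAM J. Optim. 28 (2018), 849--874.
\bibitem{Br74} R. E. Bruck, A strongly convergent iterative solution of $0\in U(x)$ for a maximal monotone operator $U$ in Hilbert space, J. Math. Anal. Appl. 48 (1974), 114--126.
\bibitem{Br77} R. E. Bruck, On the weak convergence of an ergodic iteration for the solution of variational inequalities for monotone operators in Hilbert space, J. Math. Anal. Appl. 61 (1977), 159--164.
\bibitem{BD} R. S. Burachik, R. D\'iaz Mill\'an, A projection algorithm for non-monotone variational inequalities, arXiv:1609.09569.
\bibitem{FC} C. Fang, S. Chen, A subgradient extragradient algorithm for solving multi-valued variational inequality, Appl. Math. Comput. 229 (2014), 123--130.
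\bibitem{FZC} C. Fang, R. Zhang, S. Chen, An inertial Tseng's extragradient method for solving multi-valued variational inequalities with one projection, arXiv:2011.12825.
\bibitem{HIMM} Y.-G. Hsieh, F. Iutzeler, J. Malick, P. Mertikopoulos, Explore aggressively, update conservatively: stochastic extragradient methods with variable stepsize scaling, Adv. Neural Inf. Process. Syst. 33 (2020).
\bibitem{IL} A. N. Iusem, L. R. Lucambio P\'erez, An extragradient-type algorithm for non-smooth variational inequalities, Optimization 48 (2000), 309--332.
\bibitem{Kor} G. M. Korpelevich, The extragradient method for finding saddle points and other problems, Ekonom. i Mat. Metody 12 (1976), 747--756.
\bibitem{NY} A. S. Nemirovsky, D. B. Yudin, Problem Complexity and Method Efficiency in Optimization, Wiley, 1983.
\bibitem{Pop} L. D. Popov, A modification of the Arrow--Hurwicz method for search of saddle points, Math. Notes 28 (1980), 845--848.
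\bibitem{Roc} R. T. Rockafellar, A dual approach to solving nonlinear programming problems by unconstrained optimization, Math. Program. 5 (1973), 354--373.
\bibitem{Tse} P. Tseng, A modified forward-backward splitting method for maximal monotone mappings, SIAM J. Control Optim. 38 (2000), 431--446.
\bibitem{Wol} P. Wolfe, A method of conjugate subgradients for minimizing nondifferentiable functions, Math. Program. Study 3 (1975), 145--173.
\end{thebibliography}
\end{document}
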